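# Double Inertial Forward-Reflected-Backward Splitting with Unknown Lipschitz and Cocoercivity Constants: A Delay Recovers the Full Step-Size Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a solvable inclusion $0\in Ax+Bx+Cx$ in a real Hilbert space, where $A$ is maximal monotone, $B$ is $L_1$-Lipschitz, $A+B$ is monotone and $C$ is $1/L_2$-cocoercive. The double inertial forward-reflected-backward algorithm of Li, Jolaoso, Adegoke, Shehu and Yao adapts to $L_1$, but its convergence theorem needs $L_2$ and steps below $1/(2L_2)$. We remove both restrictions by estimating $L_2$ from running sums and taking the second inertial difference over several iterations. For every $\varepsilon\in(0,1)$, a problem-independent choice of parameters gives weak convergence from any initial step $\gamma_1$, with all steps at least $\min\{\gamma_1,\,2(1-\varepsilon)/(4L_1+L_2)\}$. The method has fixed memory, uses no linesearch and calls each operator once per iteration. It converges R-linearly under an error bound. We also prove limits for nonincreasing step-size rules based on the observed data. They determine the exact step-size threshold when $B=0$ and the argument of $C$ is not extrapolated.

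**Keywords:** Splitting algorithms; Inertial method; Monotone inclusion; Adaptive step size; Cocoercivity

## 1 Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Our subject is the problem

$$\text{find } \bar x\in\Omega:=\operatorname{zer}(A+B+C),\tag{1}$$

where $A:H\rightrightarrows H$ is maximal monotone, $B:H\to H$ is $L_1$-Lipschitz with $A+B$ monotone, and $C:H\to H$ is $1/L_2$-cocoercive. The primal-dual optimality system of a composite convex program has this form. There $A$ collects the subdifferentials, $B$ is the skew linear coupling, and $C$ comes from the gradient of the smooth term.

For monotone $B$, Malitsky and Tam [14] proved that the forward-reflected-backward iteration

$$x^{k+1}=J_{\gamma A}\big(x^k-2\gamma Bx^k+\gamma Bx^{k-1}-\gamma Cx^k\big)$$

converges weakly whenever

$$0<\gamma<\frac{2}{4L_1+L_2}.\tag{2}$$

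Shehu [18] showed that the bound $1/(2L_1)$ is sharp when $C=0$. For that case, Hieu, Anh and Muu [6] replaced $L_1$ by difference quotients of $B$. Li, Jolaoso, Adegoke, Shehu and Yao [9] used this rule in the three-operator iteration

$$\begin{cases}u^k=x^k+\alpha(x^k-x^{k-1})+\beta(x^{k-1}-x^{k-r}),\\ v^k=x^k+\theta(x^k-x^{k-1}),\\ x^{k+1}=J_{\gamma_kA}\big(u^k-\gamma_k(Bx^k+Cv^k)-\gamma_{k-1}(Bx^k-Bx^{k-1})\big)\end{cases}\tag{3}$$

with $r=2$. They obtained weak convergence, and linear convergence when $\beta=0$ and $A$ is strongly monotone. Their hypotheses force $\gamma_1L_2<1/2$, so a bound on $L_2$ must be known in advance.

One can avoid $L_2$ by applying [6] to $B+C$. The guaranteed step is then below $1/(2L_1+2L_2)$, which is up to four times smaller than (2). Other approaches use backtracking [3, 4], assume that the forward operator is a gradient [7, 13], or treat unconstrained cocoercive games by accumulating squared residuals [10]. The adaptive methods in [11, 15] allow locally Lipschitz operators and increasing steps, but they take $A$ to be a subdifferential and do not exploit cocoercivity. The recent linesearch method of [12] handles a cocoercive term using its constant. We know of no published linesearch-free method that reaches (2) when both constants are unknown.

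**Our Contributions.**

- We give a fixed-memory step-size rule for (3) that uses neither $L_1$ nor $L_2$. Weak convergence holds under explicit conditions on the parameters alone (Theorem 3.6). With a small negative $\beta$ and a sufficiently long delay $r$, the guaranteed step comes arbitrarily close to (2) (Corollary 3.7).
- Under the same conditions and an error bound, we prove R-linear convergence. We allow $\beta\ne0$ and nonunique solutions (Theorem 3.8). Both convergence theorems of [9] are special cases of our results.
- We derive necessary conditions for all nonincreasing rules based on the observed data (Theorem 4.1). For $B=0$ and $\theta=0$ they match our sufficient conditions up to the endpoint. In particular, the original two-step inertia with $\beta=-2/15$ raises the threshold from $1/L_2$ to $5/(3L_2)$.

Our frequency-domain estimates and weighted sums of monotonicity inequalities are in the spirit of Zames–Falb multipliers [19] and their use in optimization [8]. The device of prescribing an orbit and then extending the operator goes back to Genel and Lindenstrauss [5]; see also [2].

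**Organization.** Section 2 collects standard tools. Section 3 states the algorithm and its convergence properties. Section 4 compares step sizes and discusses sharpness, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

We write $J_A=(I+A)^{-1}$. An operator $C$ is $1/L$-cocoercive if $\|Cx-Cy\|^2\le L\langle Cx-Cy,x-y\rangle$ for all $x,y$. The following facts are in [1].

**Lemma 2.1.**

(i) Let $\Omega\neq\emptyset$. If $\lim_k\|x^k-x\|$ exists for all $x\in\Omega$ and all weak sequential cluster points of $\{x^k\}$ lie in $\Omega$, then $\{x^k\}$ converges weakly to a point of $\Omega$.

(ii) The graph of a maximal monotone operator is sequentially weak-strong closed. Its zero set is closed and convex, and is nonempty if its domain is bounded.

(iii) A sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.

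(iv) Every monotone operator has a maximal monotone extension. Every nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

Applying (iv) to $I-\frac2LC$ shows that a $1/L$-cocoercive map on a subset of $H$ extends to $H$ with the same constant.

The operator $A+B+C$ in (1) is maximal monotone. Indeed, if $0<t(L_1+L_2)<1$, then $x\mapsto J_{tA}(y-t(B+C)x)$ is a contraction for every $y$. Hence $I+t(A+B+C)$ is onto, and Minty's theorem applies.

The next identities follow by expansion.

**Lemma 2.2.**

(i) $2\langle y'-y,x-p\rangle=\|y'-p\|^2-\|y-p\|^2+\|x-y\|^2-\|x-y'\|^2$.

(ii) For finitely many weights $\gamma_i>0$, put $\Gamma=\sum_i\gamma_i$ and $\bar v=\Gamma^{-1}\sum_i\gamma_iv^i$. Then

$$\sum_i\gamma_i\langle c^i,v^i-\bar v\rangle=\frac1\Gamma\sum_{i<j}\gamma_i\gamma_j\langle c^i-c^j,v^i-v^j\rangle.$$

## 3 Main results

**Assumption 3.1.**

(i) $A:H\rightrightarrows H$ is maximal monotone.

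(ii) $B:H\to H$ is $L_1$-Lipschitz and $A+B$ is monotone.

(iii) $C:H\to H$ is $1/L_2$-cocoercive.

(iv) $\Omega\neq\emptyset$.

Fix $\alpha,\beta\in\mathbb R$, $\theta\in[0,1)$, $q\in[\frac12,1)$ and an integer $r\ge2$. Fix also a norm $N$ on $\mathbb R^2$ that is nondecreasing in each variable on $\mathbb R^2_+$, and let

$$\Delta=\{(\mu,\kappa)\in\mathbb R^2_+: N(\mu,\kappa)\le1\}.$$

This compact set consists of the values of $(\gamma L_1,\gamma L_2)$ that the algorithm is meant to accept.

Put $\alpha_1=\alpha$, $\alpha_2=\dots=\alpha_r=\beta$, $\sigma_j=\alpha_j+\dots+\alpha_r$ and $s=1-\sigma_1$. Define

$$h(\omega)=s-2\sum_{j=1}^r\sigma_j\cos j\omega=1-\alpha(1+2\cos\omega)-\beta\,\frac{\cos2\omega-\cos(r+1)\omega}{1-\cos\omega}.\tag{4}$$

In particular, $h(0)=1-3\alpha-\beta(r-1)(r+3)$. Let

$$\Phi=\Phi(\kappa)=\min_{\omega}\Big\{h(\omega)-\frac\kappa2|1-\theta e^{i\omega}|^2\Big\}.$$

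**Assumption 3.2.** $2\mu<\Phi(\kappa)$ for all $(\mu,\kappa)\in\Delta$.

This assumption will suffice when $L_2$ is known. For unknown $L_2$ we use the following functions on $\Delta$:

$$G_0=h(0)-\kappa(1-\theta)^2,\qquad G_1=\Phi-\frac\kappa2(1+\theta)^2,\qquad \tau=\frac{\Phi^2-4\mu^2}{\Phi^2+4\mu^2},\qquad \Psi=\tau G_0+(1-\tau)G_1,$$

$$M_1=\frac{6\mu}{s}+\frac{16}{s^2}\Big(\mu^2+\sum_j\sigma_j^2\Big),\qquad M_2=\kappa\theta+\sum_jj^2|\sigma_j|.$$

Assumption 3.2 gives $h>0$, so its mean value $s$ is positive. Also, $G_0\ge G_1$.

**Assumption 3.3.** On $\Delta$,

(i) $2\mu<\Psi$;

(ii) $2(1-q)(M_1+1)(G_0-G_1)+2(1-q)^2M_2<\min\{\Phi,\Psi\}-2\mu$.

Assumptions 3.2 and 3.3 do not involve the operators or the initial step. By compactness, Assumptions 3.2 and 3.3(i) imply 3.3(ii) for all $q$ close enough to $1$.

For $1\le m\le n$ and $t\in\{q,1\}$, we estimate $L_2$ by

$$\Lambda_t(m,n)=\frac{\sum_{m\le i<j\le n}t^{j-i}\gamma_i\gamma_j\|Cv^j-Cv^i\|^2}{\sum_{m\le i<j\le n}t^{j-i}\gamma_i\gamma_j\langle Cv^j-Cv^i,v^j-v^i\rangle}.\tag{5}$$

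We use the conventions $0/0=0$ and $1/0=\infty$. Cocoercivity gives $0\le\Lambda_t(m,n)\le L_2$.

---

**Algorithm 1** (Fully adaptive inertial forward-reflected-backward algorithm)

1. Choose $x^{1-r},\dots,x^1\in H$, $\gamma_0=\gamma_1>0$ and $\ell_0\ge0$. The default is $\ell_0=0$. Set $a_0=0$, $m_0=1$ and $k=1$.
2. Compute $x^{k+1}$ by (3), and put $R_k=\big(\sum_{j=0}^r\|x^{k+1-j}-x^{k-j}\|^2\big)^{1/2}$.
3. Set $m_k=k$ if $R_k\le\frac12R_{m_{k-1}}$, and $m_k=m_{k-1}$ otherwise.
4. Update
$$a_k=\max\Big\{a_{k-1},\frac{\|Bx^{k+1}-Bx^k\|}{\|x^{k+1}-x^k\|}\Big\},$$
$$\ell_k=\max\{\ell_{k-1},\Lambda_1(1,k),\Lambda_q(1,k),\Lambda_1(m_k,k),\Lambda_q(m_k,k)\},$$
$$\gamma_{k+1}=\min\{\gamma_k,\,1/N(a_k,\ell_k)\}.$$
5. Increase $k$ by one and return to Step 2.

---

**Remark 3.4.** (a) An iteration needs one resolvent and one new value of each of $B$ and $C$. The numerator and denominator of (5) can be updated from the running sums

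$$\sum_{i=m}^nt^{n-i}\gamma_i\big(1,\ v^i,\ Cv^i,\ \|Cv^i\|^2,\ \langle Cv^i,v^i\rangle\big).$$

The four estimates therefore take eight stored vectors, and the whole method takes $r+O(1)$.

(b) Since $a_k\le L_1$ and $\ell_k\le\max\{\ell_0,L_2\}$, we always have

$$\gamma_k\ge\min\Big\{\gamma_1,\frac1{N(L_1,\max\{\ell_0,L_2\})}\Big\}>0.\tag{6}$$

Call an integer interval $[m,n]$ a *tested window* if $m=1$ or $m=m_n$. Every initial segment of a tested window is tested. Both convergence theorems rest on the following estimate.

**Lemma 3.5.** Let Assumptions 3.1 and 3.2 hold, together with at least one of the following:

(a) Assumption 3.3;

(b) $\ell_0\ge L_2$;

(c) $A+B$ is strongly monotone.

Then, for each run of Algorithm 1, there is $K$ such that every tested window $[m,n]$ and every $x^*\in\Omega$ satisfy

$$\sum_{k=m}^nR_k^2\le K\max_{m-r\le i\le m}\|x^i-x^*\|^2 .$$

**Theorem 3.6.** Under the hypotheses of Lemma 3.5, for every $\gamma_1>0$ and all initial points, the sequence $\{x^k\}$ of Algorithm 1 converges weakly to a point of $\Omega$. Moreover,

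$$\sum_{k\ge2}\operatorname{dist}^2\big(0,(A+B+C)x^k\big)<\infty.$$

A negative $\beta$ raises $h(0)$ by about $|\beta|r^2$, while it lowers $h$ nowhere by more than $4|\beta|$. This leads to our main consequence.

**Corollary 3.7.** Let $\varepsilon\in(0,1)$, and choose

$$r\ge\frac4\varepsilon,\qquad\alpha=\theta=\ell_0=0,\qquad\beta=-\frac2{\varepsilon r^2},\qquad N(\mu,\kappa)=\frac{4|\mu|+|\kappa|}{2(1-\varepsilon)}.$$

There is $q_0<1$, depending only on $\varepsilon$ and $r$, such that Assumptions 3.2 and 3.3 hold for $q\in[q_0,1)$. For such $q$, Algorithm 1 converges weakly to a solution of every problem satisfying Assumption 3.1, and

$$\gamma_k\ge\min\Big\{\gamma_1,\ \frac{2(1-\varepsilon)}{4L_1+L_2}\Big\}\qquad\text{for all }k.$$

The total inertial weight $(r-1)|\beta|$ is less than $2/(\varepsilon r)$, so it can be made arbitrarily small.

We turn to the rate of convergence.

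**Theorem 3.8.** Let the hypotheses of Lemma 3.5 hold. Suppose that for every bounded set $X\subset H$ there is $K_X$ with

$$\operatorname{dist}(x,\Omega)\le K_X\|\xi\|\qquad\text{for all }x\in X,\ \xi\in(A+B+C)x.\tag{7}$$

Then $\{x^k\}$ converges R-linearly in norm to a point of $\Omega$.

**Remark 3.9.** (a) Condition (7) holds if $A+B+C$ is strongly monotone. It also holds in finite dimensions if the graph of $A+B+C$ is a finite union of polyhedra [17].

(b) Let $\bar\mu$ be the safety factor of [9], and put $\bar\kappa=\gamma_1L_2$. With $r=2$, $\ell_0=L_2$ and $N(\mu,\kappa)=\max\{|\mu|/\bar\mu,|\kappa|/\bar\kappa\}$, Algorithm 1 is the algorithm of [9]. The hypotheses there imply $\alpha\ge0\ge\beta$ and

$$2\bar\mu+3\alpha+3|\beta|+\bar\kappa(1+\theta)<1.$$

For these signs, $h\ge1-3\alpha-\frac54|\beta|$. Assumption 3.2 therefore follows from the weaker inequality

$$2\bar\mu+3\alpha+\tfrac54|\beta|+\tfrac12\bar\kappa(1+\theta)^2<1.$$

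Thus case (b) of Theorems 3.6 and 3.8 contains [9, Theorems 3.6 and 3.8].

## 4 Comparison and sharpness

### 4.1 Comparison with related methods

In the following table, the step of an adaptive method is also capped by its initial value.

| Method | Constants needed | Guaranteed step |
|---|---|---|
| Malitsky–Tam [14] | $L_1,L_2$ | $2(1-\varepsilon)/(4L_1+L_2)$ |
| Hieu–Anh–Muu [6], applied to $B+C$ | none | $(1-\varepsilon)/(2L_1+2L_2)$ |
| Li et al. [9] | $L_2$ | $\min\{\gamma_1,\bar\mu/L_1\}$, with $\gamma_1L_2<\min\{2\bar\mu,1-2\bar\mu\}$ |
| Corollary 3.7 | none | $2(1-\varepsilon)/(4L_1+L_2)$ |

### 4.2 Limits of adaptive step-size rules

In this subsection $H=\ell^2$ and $\gamma_0=\gamma_1=1$. A *rule* for (3) is a deterministic procedure that selects $\gamma_{k+1}\in(0,\gamma_k]$ from the data $x^i,Bx^i$ $(i\le k+1)$ and $Cv^i$ $(i\le k)$. Its memory is not restricted. For $\mu\ge0$ and $\kappa>0$, call a rule *$(\mu,\kappa)$-admissible* if, for all initial points and all problems satisfying Assumption 3.1,

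- (R1) it keeps $\gamma_k\equiv1$ whenever $L_1\le\mu$ and $L_2\le\kappa$;
- (R2) the iterates converge weakly, whatever the values of $L_1$ and $L_2$.

Under Assumptions 3.2 and 3.3, the rule of Algorithm 1 with $\ell_0=0$ is $(\mu,\kappa)$-admissible for all $(\mu,\kappa)\in\Delta$ with $\kappa>0$.

**Theorem 4.1.** Let $s>0$, and suppose that a $(\mu,\kappa)$-admissible rule exists. Then:

(i) $2\mu+\kappa(1-\theta)^2\le h(0)$.

(ii) If $\theta=0$, then $2\mu\sin\omega+\kappa/2<h(\omega)$ for all $\omega\in(0,\pi]$.

For $\mu=0$, these conclusions hold even if (R1) and (R2) are required only for $B=0$.

**Corollary 4.2.** Let $\theta=0$ and $\min h>0$, and consider problems with $B=0$. The supremum of the numbers $\kappa$ for which a $(0,\kappa)$-admissible rule exists is

$$\kappa^*=\min\{h(0),\,2\min h\}.$$

Every $\kappa\in(0,\kappa^*)$ is attained by Algorithm 1 with suitable $N$ and $q$.

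**Remark 4.3.** (a) Without inertia, $\kappa^*=1$. For $r=2$, $\alpha=0$ and $\beta=-2/15$, we have $h(0)=5/3$ and $\min h=5/6$, so $\kappa^*=5/3$. This is a provable benefit of a negative second inertial coefficient, a choice used in [9, 16].

(b) If $\theta=0$ and $\alpha\ge0\ge\beta$, then $h(\pi/2)\le1$ for every $r$. The example proving (ii) has monotone $B$ and constant steps. Hence, for these parameters, the range (2) cannot be enlarged even when the constants are known.

(c) If $\alpha=\theta=0$, part (i) shows that the guarantee of Corollary 3.7 requires $-\beta(r-1)(r+3)\ge1-2\varepsilon$. For $\varepsilon<1/2$, the coefficient $\beta$ must therefore be negative and at least of order $r^{-2}$.

(d) If $\beta=\theta=0$ and $0\le\alpha<1/3$, then $\Psi=1-3\alpha-\kappa$. In this case $2\mu+\kappa=1-3\alpha$ is the exact boundary under Assumption 3.1. For $\mu>0$, the example proving (i) has $A+B$ monotone but $B$ not monotone.

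## 5 Conclusion

The inertial forward-reflected-backward method can be run without knowing either operator constant and without a linesearch. A small delayed negative inertial term brings its guaranteed step arbitrarily close to the sharp bound (2). Convergence is weak in general and R-linear under an error bound.

When $\mu>0$ or $\theta>0$, our necessary and sufficient conditions need not coincide, and the exact region for general parameters remains open. Our results concern globally Lipschitz operators and nonincreasing steps. We have not tested the method numerically.

## Appendix

### Notation

Put $\delta=1-q$ and $\pi_p=\delta q^{p-1}$ for $p\ge1$. For a run of (3), let

$$d^k=x^{k+1}-x^k,\qquad b^k=\gamma_k(Bx^{k+1}-Bx^k),\qquad c^k=Cv^k,$$

$$e^k=\sum_{j=1}^r\sigma_jd^{k-j}-b^{k-1},\qquad w^k=d^k-\theta d^{k-1},\qquad t_k=\frac{\|sd^k-e^k\|^2-\|e^{k+1}\|^2}{s}.\tag{8}$$

Then $w^k=x^{k+1}-v^k$. Set $y^k=x^k+e^k/s$. By (3), there is $f^k\in(A+B)x^{k+1}$ such that $g^k=f^k+c^k$ satisfies

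$$-\gamma_kg^k=d^k-\sum_{j=1}^r\alpha_jd^{k-j}-b^k+b^{k-1}=sd^k+e^{k+1}-e^k=s(y^{k+1}-y^k).\tag{9}$$

Lemma 2.2(i) gives, for every $x\in H$,

$$-2\gamma_k\langle g^k,x^{k+1}-x\rangle=2s\langle y^{k+1}-y^k,x^{k+1}-x\rangle=s\|y^{k+1}-x\|^2-s\|y^k-x\|^2+t_k.\tag{10}$$

We also use the polynomial $\mathsf p(z)=1-\sum_j\alpha_jz^j$. By (4),

$$\operatorname{Re}\big[(1-e^{i\omega})\,\mathsf p(e^{i\omega})\big]=(1-\cos\omega)h(\omega).\tag{11}$$

### A quadratic estimate

**Lemma A.1.** Let Assumption 3.2 hold and let $(\mu,\kappa)\in\Delta$. Let $(d^k)_{k\le n}$ and $(b^k)_{k\le n}$ be arbitrary sequences in $H$ that vanish for $k<m$, with $\ell^2$ norms $|d|$ and $|b|$. Define $e^k,w^k,t_k$ by (8), and put

$$\hat d^k=\sum_{i=m}^{k-1}\pi_{k-i}d^i,\qquad Z=\sum_{k=m}^n\|\hat d^k\|^2.\tag{12}$$

With sums taken over $m\le k\le n$, the following hold.

(i) $\sum(t_k-\frac\kappa2\|w^k\|^2)\ge\frac\Phi2|d|^2-\frac2\Phi|b|^2$.

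(ii) If $|b|\le\mu|d|$, then $\sum(t_k-\frac\kappa2\|w^k\|^2)\ge(\Phi-2\mu)|d|^2$.

(iii) If $|b|\le\mu|d|$ and Assumption 3.3 holds, then
$$\sum(t_k-\kappa\|w^k\|^2)\ge(G_1-2\mu-2M_2\delta^2)|d|^2+(G_0-G_1)Z.$$

*Proof.* By (11) and the minimum principle, $\operatorname{Re}[(1-z)\mathsf p(z)]>0$ for $|z|\le1$, $z\ne1$. Since $\mathsf p(1)=s>0$, the polynomial $\mathsf p$ has no zero in the closed unit disc.

For $k>n$, put $b^k=0$ and $d^k=\sum_j\alpha_jd^{k-j}+b^k-b^{k-1}$. The extended sequence $\tilde d$ decays geometrically, and $|\tilde d|\ge|d|$. For $k>n$ we have $e^{k+1}=e^k-sd^k$, so $t_k=0$. Telescoping gives

$$\sum_{k=m}^nt_k=\sum_{k\in\mathbb Z}\big(s\|d^k\|^2-2\langle e^k,d^k\rangle\big).$$

Work in the complexification of $H$, and write

$$I(f)=\frac1{2\pi}\int_{-\pi}^\pi f(\omega)\Big\|\sum_k\tilde d^ke^{ik\omega}\Big\|^2d\omega,\qquad F(\omega)=h(\omega)-\frac\kappa2|1-\theta e^{i\omega}|^2.$$

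Parseval's identity and the Cauchy–Schwarz inequality yield

$$\sum_{k=m}^n\Big(t_k-\frac\kappa2\|w^k\|^2\Big)\ge I(F)-2|b||\tilde d|\ge\Phi|\tilde d|^2-2|b||\tilde d|.\tag{13}$$

Part (i) follows by Young's inequality. Part (ii) follows from $|b|\le\mu|\tilde d|$.

For (iii), let $\Pi(\omega)=\delta^2/(\delta^2+q|1-e^{i\omega}|^2)\in(0,1]$. This is the squared modulus of the transfer function of the filter in (12). The filter is causal, so $I(\Pi)\ge Z$. If $f$ is continuous and $|f(\omega)-f(0)|\le M|1-e^{i\omega}|^2$, then $f=f(1-\Pi)+f\Pi$ and $q\ge\frac12$ give

$$f\ge\min f+(f(0)-\min f)\Pi-2M\delta^2.\tag{14}$$

For $f=F$ we may take $M=M_2-\kappa\theta/2$, because $1-\cos j\omega\le j^2(1-\cos\omega)$. Assumption 3.3 gives $\Phi-2\mu-2M\delta^2\ge0$. Hence (13) implies

$$\sum\Big(t_k-\frac\kappa2\|w^k\|^2\Big)\ge(\Phi-2\mu-2M\delta^2)|d|^2+(F(0)-\Phi)Z.$$

Now extend $d$ by zero instead, and apply (14) to $f=-\frac\kappa2|1-\theta e^{i\omega}|^2$ with constant $\kappa\theta/2$. This gives

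$$-\frac\kappa2\sum\|w^k\|^2\ge-\Big(\frac\kappa2(1+\theta)^2+\kappa\theta\delta^2\Big)|d|^2+2\kappa\theta Z.$$

Adding the last two inequalities proves (iii), since $F(0)-\Phi+2\kappa\theta=G_0-G_1$. ∎

### Proof of Lemma 3.5

The monotone sequences $\gamma_k,a_k,\ell_k$ have finite limits $\gamma,a,\ell$, and $\gamma>0$ by (6). Put $\mu=\gamma a$ and $\kappa=\gamma\ell$. The update rule gives $(\mu,\kappa)\in\Delta$. All functions on $\Delta$ are now evaluated at this point.

Fix a tested window $[m,n]$ and $x^*\in\Omega$, and translate so that $x^*=0$. Sums over $k$ run over the window unless stated otherwise. Put

$$D=\max_{m-r\le i\le m}\|x^i\|,\qquad S=\sum\|d^k\|^2,\qquad T=\sum t_k,\qquad U=\sum\gamma_k\|w^k\|^2.$$

The letter $K$ denotes constants that may depend on the run, but not on $m$, $n$ or $x^*$. From (8) and (9),

$$\|e^k\|+\|e^{k+1}\|+\|w^k\|+\|g^k\|\le KR_k,\qquad|t_k|\le KR_k^2,\qquad\sum R_k^2\le K(D^2+S).\tag{15}$$

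It therefore suffices to prove $S\le KD^2$.

Write $X\lesssim X'$ if, for each $\epsilon>0$, there is $K_\epsilon$ independent of $m,n,x^*$ such that

$$X\le X'+\epsilon S+K_\epsilon D^2.$$

Call $X$ *negligible* if $|X|\lesssim0$. The relation $S\lesssim0$ implies $S\le KD^2$.

**CLAIM A:** *If $\epsilon_j\ge0$ is a fixed null sequence, then $\sum\epsilon_{k-m}R_k^2$ and $\epsilon_{n-m}(D^2+S)$ are negligible.*

*Proof of CLAIM.* We have $x^*=J_{\gamma_kA}(x^*-\gamma_k(B+C)x^*)$, and the resolvent is nonexpansive. Thus $\|x^{k+1}\|\le K\max_{k-r\le i\le k}\|x^i\|$, and so $R_k\le K^{k-m+1}D$.

Given $\epsilon>0$, choose $j_0$ with $\epsilon_j\le\epsilon$ for $j>j_0$. The terms with $k-m\le j_0$ contribute at most $K_\epsilon D^2$. By (15), the others contribute at most $\epsilon K(D^2+S)$. For the second expression, distinguish $n-m\le j_0$ from $n-m>j_0$ in the same way. ∎

Define $\hat d^k$ and $Z$ by (12). We apply Lemma A.1 to $d^k$ and $(\gamma/\gamma_k)b^k$, both replaced by zero for $k<m$. Note that $\|(\gamma/\gamma_k)b^k\|\le\mu\|d^k\|$ for $k\ge1$.

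The truncation affects only the terms with $k<m+r$, each by at most $KR_k^2$. Rescaling $b$, and replacing $\ell\gamma_k$ by $\kappa$, changes the $k$-th term by at most $K(\gamma_{k-m}-\gamma)R_k^2$. These errors are negligible by Claim A. Hence

$$(\Phi-2\mu)S\lesssim T-\tfrac\ell2U,\tag{16}$$

and, under Assumption 3.3,

$$(G_1-2\mu-2M_2\delta^2)S+(G_0-G_1)Z\lesssim T-\ell U.\tag{17}$$

The next claim uses the estimate $\Lambda_q$. It shows that a definite share of $S$ comes from slow motion, on which the delayed inertia acts.

**CLAIM B:** $\big(\tau-2\delta(M_1+1)\big)S\lesssim Z$.

*Proof of CLAIM.* Write $\nabla_pz^k=z^k-z^{k-p}$. Let $\sum_{p,k}$ denote summation over $1\le p\le n-m$ and $m+p\le k\le n$. Put

$$V(z)=\sum_{p,k}\pi_p\|\nabla_pz^k\|^2,\qquad E=\sum_{p=1}^{n-m}\pi_p\|\nabla_py^{n+1}\|^2.$$

Since $A+B$ is monotone,

$$\langle\nabla_pg^k,\nabla_px^{k+1}\rangle\ge\langle\nabla_pc^k,\nabla_pv^k\rangle+\langle\nabla_pc^k,\nabla_pw^k\rangle.$$

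Combining this with $\Lambda_q(m,n)\le\ell$ and the Cauchy–Schwarz and Young inequalities, we obtain

$$\sum_{p,k}\pi_p\frac{\gamma_k\gamma_{k-p}}{\gamma}\Big(2\langle\nabla_pg^k,\nabla_px^{k+1}\rangle+\frac\ell2\|\nabla_pw^k\|^2\Big)\ge0.$$

In this sum, replace $\gamma_k\gamma_{k-p}\gamma^{-1}\nabla_pg^k$ by $\gamma_kg^k-\gamma_{k-p}g^{k-p}$, and replace $\ell\gamma_k\gamma_{k-p}/\gamma$ by $\kappa$. By (15), the $(p,k)$ term changes by at most

$$K\pi_p(p+1)(\gamma_{k-p}-\gamma)\sum_{i=k-p}^kR_i^2.$$

The total coefficient of $R_i^2$ is at most $\epsilon_{i-m}$, where

$$\epsilon_j=K\sum_{p\ge1}\pi_p(p+1)^2\big(\gamma_{\max\{j-p,0\}}-\gamma\big).$$

By dominated convergence $\epsilon_j\to0$, so the change is negligible. With (9), this gives

$$\sum_{p,k}\pi_p\Big(2s\langle\nabla_py^{k+1}-\nabla_py^k,\nabla_px^{k+1}\rangle-\frac\kappa2\|\nabla_pw^k\|^2\Big)\lesssim0.$$

The second equality in (10) is purely algebraic, so it also holds for the differenced sequences. For each $p$, use it with $x=0$ and telescope. Then apply Lemma A.1(i) to $\nabla_pd$ and $\nabla_pb$, replaced by zero for $k<m+p$.

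The truncation error and the initial term $s\|y^{m+p}-y^m\|^2$ together are at most $Kp\sum_{i=m}^{\min\{n,m+p+r\}}R_i^2$. Their sum with weights $\pi_p$ is negligible by Claim A. Therefore

$$sE+\frac\Phi2V(d)\lesssim\frac2\Phi V(b).\tag{18}$$

We next compute $V$. We have $\hat d^m=0$ and $\hat d^{k+1}=q\hat d^k+\delta d^k$. Squaring and summing gives

$$2\sum\langle d^k,\hat d^k\rangle=2Z+\frac\delta q\Big(\frac{\|\hat d^{n+1}\|^2}{\delta^2}+Z-S\Big).\tag{19}$$

Expanding the squares in $V(d)$ gives

$$V(d)=\sum(1-q^{k-m})\|d^k\|^2+S'-2\sum\langle d^k,\hat d^k\rangle,\qquad S':=\sum(1-q^{n-k})\|d^k\|^2.\tag{20}$$

By convexity, $Z\le S'\le S$. The identities (19) and (20) also hold with $b$ in place of $d$. In particular, $2\sum\langle b^k,\hat b^k\rangle\ge-2\delta\sum\|b^k\|^2$. Since $\|b^k\|\le\gamma_ka\|d^k\|$, Claim A yields

$$V(b)\lesssim\mu^2(S+S'+2\delta S)\le3\mu^2S.$$

Put $\rho=2\mu/\Phi<1$. Then (18) implies

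$$V(d)\lesssim\rho^2(S+S'+2\delta S),\qquad E\lesssim\frac{3\mu}sS.\tag{21}$$

It remains to bound the end term in (19). Summation by parts expresses it through a convex combination:

$$\frac{\hat d^{n+1}}\delta=\sum_{p=1}^{n-m}\pi_p\nabla_px^{n+1}+q^{n-m}(x^{n+1}-x^m).$$

By (8) and Claim A, $\max_{m\le k\le n+1}\|e^k\|^2\lesssim2(\mu^2+\sum_j\sigma_j^2)S$. Using $x^k=y^k-e^k/s$, we get

$$\frac{\|\hat d^{n+1}\|^2}{\delta^2}\le2E+\frac8{s^2}\max_{m\le k\le n+1}\|e^k\|^2+q^{n-m}(n-m+1)S\lesssim M_1S.$$

Insert this bound into (19), and combine with (20) and (21). As $\sum q^{k-m}\|d^k\|^2$ is negligible,

$$(1-\rho^2)(S+S')\lesssim2Z+2\delta(M_1+1)S.$$

The claim follows because $S'\ge Z$ and $\tau=(1-\rho^2)/(1+\rho^2)$. ∎

Let $\Gamma=\sum\gamma_k\ge\gamma(n-m+1)$. Let $\bar x,\bar e,\bar c,\bar w$ be the averages of $x^{k+1},e^{k+1},c^k,w^k$ with weights $\gamma_k/\Gamma$. Put

$$P=\sum\gamma_k\langle c^k-\bar c,v^k\rangle,\qquad W=\sum\gamma_k\langle c^k-\bar c,w^k\rangle,\qquad Y=\max_{m\le k\le n+1}\|y^k\|.$$

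Lemma 2.2(ii) and $\Lambda_1(m,n)\le\ell$ give $P\ge0$ and $\sum\gamma_k\|c^k-\bar c\|^2\le\ell P$. Thus $|W|\le\sqrt{\ell PU}$, and so

$$P+W\ge-\tfrac\ell4U,\qquad P+2W\ge-\ell U.\tag{22}$$

**CLAIM C:** *We have $Y^2\le K(D^2+S)$, and*

$$s\|y^{n+1}\|^2+T+2W\lesssim0,\tag{23}$$

$$T+2P+2W\le s\|y^m-\bar x\|^2\lesssim sY^2.\tag{24}$$

*Proof of CLAIM.* Let $c^*=Cx^*$, so that $-c^*\in(A+B)x^*$. Let $\eta\ge0$ be a modulus of strong monotonicity of $A+B$, with $\eta=0$ allowed. Then

$$\begin{aligned}\langle g^k,x^{k+1}\rangle&\ge\eta\|x^{k+1}\|^2+\frac1{L_2}\|c^k-c^*\|^2+\langle c^k-c^*,w^k\rangle\\&\ge\eta\|x^{k+1}\|^2-\frac{L_2}4\|w^k\|^2.\end{aligned}\tag{25}$$

Summing (10) with $x=0$ gives

$$s\|y^{n+1}\|^2+2\eta\sum\gamma_k\|x^{k+1}\|^2+T-\frac{L_2}2U\le s\|y^m\|^2\le KD^2.\tag{26}$$

Apply (26) to all initial segments of the window and use (15). This gives $Y^2\le K(D^2+S)$, and hence $\|x^k\|^2\le K(D^2+S)$ for $m-1\le k\le n+1$.

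The vectors $w^k$ are the increments of $x^k-\theta x^{k-1}$, and $\gamma_k$ is nonincreasing. Summation by parts therefore gives $\|\Gamma\bar w\|^2\le K(D^2+S)$. By Claim A, $\Gamma\|\bar w\|^2$ is negligible. The first line of (25) and convexity yield

$$\sum\gamma_k\langle g^k,x^{k+1}\rangle\ge W+\Gamma\Big(\frac{\|\bar c-c^*\|^2}{L_2}+\langle\bar c-c^*,\bar w\rangle\Big)\ge W-\frac{L_2}4\Gamma\|\bar w\|^2.$$

Together with (10), this proves (23).

By Lemma 2.2(ii), $\sum\gamma_k\langle f^k,x^{k+1}-\bar x\rangle\ge0$. Also, $\sum\gamma_k\langle c^k,x^{k+1}-\bar x\rangle=P+W$. Summing (10) with $x=\bar x$ proves the first inequality in (24).

Finally, $\|y^m-\bar x\|\le Y+\zeta$, where $\zeta=\|y^m\|+\|\bar e\|/s$. Since $\|\bar e\|^2\le K(D^2+S)/(n-m+1)$, the quantity $\zeta^2$ is negligible. For every $\epsilon>0$,

$$(Y+\zeta)^2\le Y^2+\epsilon K(D^2+S)+(1+1/\epsilon)\zeta^2.$$

This proves the second inequality in (24). ∎

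**CLAIM D:** $S\le KD^2$.

*Proof of CLAIM.* From (16), (22) and (24),

$$(\Phi-2\mu)S\lesssim s\|y^m-\bar x\|^2\lesssim sY^2.\tag{27}$$

In case (b) we have $\ell\ge L_2$, so (16) and (26) give $S\lesssim0$.

In case (c), take $\eta>0$. By (26), (15) and convexity, $\|\bar x\|^2\le K(D^2+S)/(n-m+1)$. This is negligible, so (27) gives $S\lesssim0$.

In case (a), consider first the tested windows for which $Y=\|y^{n+1}\|$. For them, the terms $sY^2$ cancel when (23) and (24) are added. By (22), $T-\ell U\lesssim0$. Now (17) and Claim B give

$$\big(\Psi-2\mu-2\delta(M_1+1)(G_0-G_1)-2M_2\delta^2\big)S\lesssim0.$$

The coefficient is positive by Assumption 3.3. Hence $S\le KD^2$ on these windows, and Claim C gives $Y\le KD$ on them.

On an arbitrary tested window, either $Y=\|y^m\|\le KD$, or $Y=\|y^{n'+1}\|$ for some $n'\in[m,n]$. In the second case $[m,n']$ is a window of the kind just treated, with the same $D$. Thus $Y\le KD$ always, and (27) gives $S\le KD^2$. ∎

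This completes the proof of Lemma 3.5.

### Proof of Theorem 3.6

Lemma 3.5 with $m=1$ gives $\sum_{k\ge1}R_k^2<\infty$. By (10), (15) and (25), every $x^*\in\Omega$ satisfies

$$\|y^{k+1}-x^*\|^2\le\|y^k-x^*\|^2+KR_k^2.$$

Hence $\|y^k-x^*\|$ converges. Since $y^k-x^k\to0$, so does $\|x^k-x^*\|$. Furthermore,

$$\xi^k:=f^k+Cx^{k+1}\in(A+B+C)x^{k+1},\qquad\|\xi^k\|\le\|g^k\|+L_2\|w^k\|\le KR_k.\tag{28}$$

This proves that the squared residuals are summable. By Lemma 2.1(ii), all weak sequential cluster points of $\{x^k\}$ lie in $\Omega$. Lemma 2.1(i) finishes the proof. ∎

### Proof of Corollary 3.7

On $\Delta$ we have $2\mu+\kappa/2\le1-\varepsilon$. The fraction in (4) is at least $(\cos2\omega-1)/(1-\cos\omega)\ge-4$. Hence $h\ge1-4|\beta|\ge1-\varepsilon/2$, and $\Phi\ge2\mu+\varepsilon/2$. This proves Assumption 3.2. It also gives $\tau\ge1-2\mu/\Phi\ge\varepsilon/2$.

Since $h(0)\ge1+|\beta|r^2=1+2/\varepsilon$, we have

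$$G_0-2\mu>\frac2\varepsilon-1,\qquad G_1-2\mu>-1.$$

Consequently $\Psi-2\mu>2\tau/\varepsilon-1\ge0$, which is Assumption 3.3(i). Compactness of $\Delta$ provides $q_0$. Now apply Theorem 3.6 and (6). ∎

### Proof of Theorem 3.8

If some $R_k=0$, then $x^{k-r}=\dots=x^{k+1}$. This point lies in $\Omega$ by (28), and the sequence stays there. So assume that all $R_k$ are positive.

The iterates are bounded. Given $n$, put $m=m_n$, and let $x^*$ be the projection of $x^{m+1}$ onto $\Omega$. By (7) and (28),

$$\max_{m-r\le i\le m}\|x^i-x^*\|\le\operatorname{dist}(x^{m+1},\Omega)+\sqrt{r+1}\,R_m\le KR_m.$$

Step 3 of the algorithm gives $R_k>R_m/2$ for $m\le k\le n$. Lemma 3.5 therefore yields

$$\tfrac14(n-m+1)R_m^2\le\sum_{k=m}^nR_k^2\le KR_m^2.$$

Thus $n-m_n$ is bounded and $R_n\le KR_{m_n}$. Each time $m_n$ changes, $R_{m_n}$ is reduced by a factor of at least two. Hence $R_n\le K\lambda^n$ for some $\lambda\in(0,1)$. Since $\|x^{n+1}-x^n\|\le R_n$, the iterates converge R-linearly, and their limit lies in $\Omega$ by Theorem 3.6. ∎

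### Proof of Theorem 4.1

**Part (ii).** Suppose that the inequality fails at some $\omega\in(0,\pi]$. Give $H$ a complex structure, and put $z=e^{i\omega}$. Let the three operators be multiplication by

$$B=-i\mu,\qquad C=\frac\kappa2(1-z),\qquad A=-(1-\bar z)\,\mathsf p(\bar z)-B(2\bar z-\bar z^2)-C\bar z.$$

Then $B$ is monotone and $\mu$-Lipschitz, and $|C|^2=\kappa\operatorname{Re}C$. By (11),

$$\operatorname{Re}A=(1-\cos\omega)\big(2\mu\sin\omega+\tfrac\kappa2-h(\omega)\big)\ge0.$$

So Assumption 3.1 holds with $0\in\Omega$, and (R1) forces unit steps. With unit steps, $x^k=z^kx^0$ solves (3). For $x^0\neq0$ this sequence does not converge weakly, which contradicts (R2).

**Part (i).** Suppose that the inequality fails. Put $\vartheta=1-\theta$, and choose $\kappa'\in(0,\kappa)$ such that

$$\eta:=2\mu+\kappa'\vartheta^2-h(0)>0.$$

We construct an unbounded unit-step orbit whose every finite part is consistent with $L_1=\mu$ and $L_2=\kappa$.

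*Step 1: the orbit.* Let $\xi=\kappa'\vartheta^2/(2s)$. Define the following functions of $\omega\ge0$:

$$\phi=i\omega-\xi\omega^2,\qquad z=e^\phi,\qquad\psi=z^{-1}(1+\theta-\theta z^{-1}),\qquad\mathsf c=\frac{-i\kappa'\vartheta\omega}{1-i\vartheta\omega},$$

$$\mathsf g=(1-z^{-1})\big(\mathsf p(z^{-1})+\mu(1-z^{-1})\big),\qquad\mathsf f=-\mathsf g-\mathsf c\psi.$$

Then $|\mathsf c|^2=\kappa'\operatorname{Re}\mathsf c$ and $\psi=1-i\vartheta\omega+O(\omega^2)$. Since $h(0)=s-2\sum_jj\alpha_j$, we also have $\mathsf g=s\phi-\frac12(h(0)-2\mu)\phi^2+O(\omega^3)$. It follows that

$$\mathsf c\psi=-i\kappa'\vartheta\omega+O(\omega^3),\qquad\mathsf f=i(\kappa'\vartheta-s)\omega+\tfrac\eta2\omega^2+O(\omega^3).\tag{29}$$

Choose $\omega_0\in(0,1/e)$ with $\operatorname{Re}\mathsf f\ge0$ on $[0,\omega_0]$. Let $\chi\ge0$ be smooth, equal to $1$ near $0$ and equal to $0$ near $\omega_0$. On $(0,\omega_0)$ consider the infinite measure

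$$d\nu=\frac{\chi(\omega)\,d\omega}{\omega\log(1/\omega)}.$$

Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space. The functions

$$x^k=z^k-1,\qquad v^k=\psi z^{k+1}-1,\qquad c^k=\mathsf c\psi z^{k+1},\qquad f^k=\mathsf fz^{k+1}$$

are $O(\omega)$ for each $k$, so they belong to this space. They satisfy $v^k=x^k+\theta(x^k-x^{k-1})$. They also satisfy the first equality in (9) with $\gamma_k=1$ and $B=-\mu I$. For all $k$ and $l$,

$$\langle f^k-f^l,x^{k+1}-x^{l+1}\rangle\ge0,\qquad\|c^k-c^l\|^2=\kappa'\langle c^k-c^l,v^k-v^l\rangle.\tag{30}$$

Since $z^k\to0$ pointwise and $\nu$ is infinite, Fatou's lemma gives $\|x^k\|\to\infty$.

*Step 2: asymptotics.* For every smooth function $G$ on $[0,\omega_0]$,

$$k\log k\int G\omega^2|z|^{2k}d\nu\to\frac{G(0)}{2\xi},\qquad k\log k\int G\omega z^kd\nu\to iG(0).\tag{31}$$

For the first limit, substitute $\omega=t/\sqrt k$. Dominated convergence applies on $t\le k^{1/4}$, and the remaining part is exponentially small.

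For the second limit, put $F=G\chi/(\phi'\log(1/\omega))$. Then $F(0+)=0$, and $|F^{(j)}|\le K\omega^{-j}\log^{-2}(1/\omega)$ for $j=1,2$. Integration by parts gives

$$\int G\omega z^kd\nu=-\frac1k\int_0^{\omega_0}F'e^{k\phi}d\omega.$$

On $(0,1/k)$ we have $|e^{k\phi}-1|\le Kk\omega$. This interval therefore contributes $F(1/k)+O(\log^{-2}k)$ to the last integral. A second integration by parts bounds the remaining contribution by

$$\frac Kk\Big(|F'(1/k)|+\int_{1/k}^{\omega_0}\frac{d\omega}{\omega^2\log^2(1/\omega)}\Big)=O(\log^{-2}k).$$

Since $F(1/k)\log k\to-iG(0)$, the second limit in (31) follows.

Now write

$$\langle f^k,x^{k+1}\rangle=\int\operatorname{Re}\mathsf f\,|z|^{2k+2}d\nu-\operatorname{Re}\int\mathsf fz^{k+1}d\nu,$$

$$\langle c^k,v^k\rangle=\int\operatorname{Re}\mathsf c\,|\psi|^2|z|^{2k+2}d\nu-\operatorname{Re}\int\mathsf c\psi z^{k+1}d\nu.$$

By (29) and (31),

$$k\log k\,\big(\langle f^k,x^{k+1}\rangle,\ \langle c^k,v^k\rangle,\ \|c^k\|^2\big)\to\Big(\frac\eta{4\xi}+\kappa'\vartheta-s,\ \ s-\kappa'\vartheta,\ \ s\kappa'\Big).$$

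The first two limits have a positive sum. Hence there are $\lambda\in\mathbb R$ and $\epsilon>0$ such that, for all large $k$,

$$\langle f^k,x^{k+1}\rangle+\lambda\|c^k\|^2\ge0,\qquad\langle c^k,v^k\rangle-\lambda\|c^k\|^2\ge\epsilon\|c^k\|^2.\tag{32}$$

*Step 3: the operators.* Identify $H$ with $L^2(\nu;\mathbb C)\times\mathbb R$, and put

$$\mathbf x^k=(x^k,1),\qquad\mathbf v^k=(v^k,1),\qquad\mathbf f^k=(f^k,\lambda\|c^k\|^2),\qquad\mathbf c^k=(c^k,-\lambda\|c^k\|^2).$$

These vectors still satisfy the recursion. We have $c^k\to0$ and

$$\|\mathbf c^k-\mathbf c^l\|^2\le\big(1+\lambda^2(\|c^k\|+\|c^l\|)^2\big)\|c^k-c^l\|^2.$$

By (30) and (32), after discarding finitely many indices and renumbering, the following statements hold:

- The pairs $(\mathbf x^{k+1},\mathbf f^k)$, together with $(0,0)$, form a monotone set.
- The pairs $(\mathbf v^k,\mathbf c^k)$ define a $1/\kappa$-cocoercive map.
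- The pairs $(\mathbf v^k,\mathbf c^k)$, together with $(0,0)$, define a $1/L$-cocoercive map for some finite $L$.

By Lemma 2.1(iv), these three sets extend, respectively, to a maximal monotone operator $\mathcal M$, a $1/\kappa$-cocoercive operator $C'$ and a $1/L$-cocoercive operator $C$.

Set $A=\mathcal M+\mu I$ and $B=-\mu I$. The triple $(A,B,C)$ satisfies Assumption 3.1 with $0\in\Omega$. The unbounded sequence $\{\mathbf x^k\}$ is its orbit under (3) with unit steps.

*Step 4: the rule cannot react.* Given $n$, choose a closed ball whose interior contains $\mathbf x^1,\dots,\mathbf x^{n+1}$. Let $A'$ be the sum of $A$ and the normal cone of this ball. By Lemma 2.1(ii) and (iii), the triple $(A',B,C')$ satisfies Assumption 3.1 with $L_1=\mu$ and $L_2=\kappa$. By (R1), the rule takes unit steps on this triple.

As long as the steps equal $1$, the two triples produce the same data in the first $n$ iterations. By induction, the rule also takes unit steps on $(A,B,C)$ during these iterations. Since $n$ is arbitrary, it generates $\{\mathbf x^k\}$, which contradicts (R2).

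If $\mu=0$, all problems used in both parts have $B=0$. ∎

### Proof of Corollary 4.2

Theorem 4.1 gives $\kappa\le\kappa^*$. Conversely, let $0<\kappa<\kappa^*$. At the points $(0,\kappa')$ with $0\le\kappa'\le\kappa$, we have

$$\Phi=\min h-\kappa'/2>0,\qquad\Psi=h(0)-\kappa'>0.$$

By continuity, Assumptions 3.2 and 3.3(i) hold on $\Delta=[0,\mu_0]\times[0,\kappa]$ for some $\mu_0>0$. Take the corresponding weighted maximum norm $N$, take $q$ close to $1$, and set $\ell_0=0$. Theorem 3.6 gives (R2), and (6) gives (R1). ∎
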